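# How Many Wrong Supports Are Jointly Typical? The Loss of the Union Bound in Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of wrong supports that pass the joint-typicality test, given that at least one does, is determined for Gaussian measurements of an equal-magnitude $k$-sparse signal in the linear regime. The mean of this number is the factor lost by the union bound, which no improvement of chi-square tail estimates can recover. Two error metrics are treated. For exact recovery, the number converges to a Sibuya law, whose mean is infinite, and the probability that a wrong support passes is found up to a factor $1+o(1)$. For partial recovery, the number obeys a Hardy–Ramanujan law: at a fixed tolerance, its logarithm has order $(k/\log k)^{1/4}$ and a Rayleigh limit. The union bound on the wrong supports is then too large by $\exp\{(C+o(1))\sqrt{k\log k}\}$, with $C$ explicit. Both probabilities follow from one formula, which holds for every number of misplaced indices.

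**Keywords:** *Sparsity Pattern Recovery, Joint-Typicality Decoder, Union Bound, Exact Asymptotics, Compressed Sensing.*

## 1. Introduction

A $k$-sparse vector $x\in\mathbb R^M$ with support $S=\{i: x_i\ne0\}$ is observed through

$$y=Ax+n, \tag{1}$$

where $A\in\mathbb R^{N\times M}$ is known and $n$ is noise. Finding $S$ is the goal in subset selection, spectrum sensing and user detection. The joint-typicality (JT) decoder tests every set of $k$ indices, and accepts a set if its least-squares residual has the size expected of noise.

The usual analysis adds up the acceptance probabilities of all wrong sets. This sum is the expected number of wrong sets accepted, so it is accurate only if they tend to appear one at a time. We ask whether they do: *when one wrong support is jointly typical, how many are?*

## 2. Relation to previous works

Akçakaya and Tarokh [2] introduced the JT decoder for this problem, and analyzed it with a union bound and chi-square tail bounds. Scarlett *et al.* [3] extended the analysis to prior information, and Park *et al.* [4] to several measurement vectors. Wainwright [5], Rahnama Rad [6], and Scarlett and Cevher [7] obtained conditions on $N$ for other decoders.

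The closest work is that of Shaeiri *et al.* [1], who drew attention to the gap between the bound of [2] and the exact error probability. They narrowed it with incomplete gamma inequalities, while keeping the union bound. Here we determine the gap that remains when every term of that bound is evaluated exactly. To our knowledge, neither this gap nor the law of the number of typical supports has been obtained before.

Fan *et al.* [8] approximated the best spurious fit by $q$ independent covariates with a sum of the $q$ largest chi-square variables. Their error is additive and requires $q\log(MN)=o(N^{1/7})$. We need relative errors for exponentially rare events, with $q$ up to $k$.

Several ideas are borrowed. Correcting a first moment by a cluster size is the clumping principle of Aldous [9]. Conditioning at one location and analyzing the nearby field is standard for scan statistics [10]. The limit law in theorem 2(a) is due to Sibuya [11]. The count in step 2 of Section 5.2 is Bethe's Fermi gas calculation [12], whose constant is that of Hardy and Ramanujan [13].

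Section 3 fixes the setting, Section 4 states the results, and Section 5 proves them. An example and conclusions follow in Sections 6 and 7.

## 3. Definitions and assumptions

*Model*: The entries of $A$ are i.i.d. $N(0,1)$, and $n\sim N(0,\sigma^2\mathrm I)$ is independent of $A$. The signal has arbitrary signs and $|x_i|=x_{\min}$ on $S$. This is the case at which the bound of [1] is evaluated. The ratio $a=x_{\min}/\sigma$ is fixed.

*Regime of sparsity*: As $k\to\infty$, we have $M/k\to\alpha>2$ and $N/k\to\beta>1$. Put $m=N-k$.

*Joint-typicality property*: For a $k$-set $T$, let $R_T=\|\Pi^\perp_{A_T}y\|^2/\sigma^2$, where $\Pi^\perp_{A_T}$ projects orthogonally to the columns indexed by $T$. The set is typical if $|R_T-m|<\delta N/\sigma^2$. The upper end of this window is
$$r=\tau m,\qquad \tau=1+\frac{\delta N}{m\sigma^2}.$$

*Shells*: The $q$-th shell consists of the $N(q)=\binom kq\binom{M-k}q$ sets with $|S\setminus T|=q$. The number of its typical members is $L_q$. Each member has $R_T\sim s^2\chi^2_m$, where $s^2=1+qa^2$. Put $\gamma=\tau/s^2$.

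*Tolerance*: Both $q$ and $\delta$ may depend on $k$, provided that, for a fixed $c_0>0$,

$$1+c_0\le\tau\le\log^2k,\qquad \gamma\le1-c_0. \tag{2}$$

For $q=1$, the inequality $\gamma<1$ is the condition $N>kx_{\min}^2/(x_{\min}^2-\delta)$ of [1].

*Error metrics*: A set is an error if $q\ge h$. The zero-one metric has $h=1$. The partial recovery metric has $h=\lceil\theta k\rceil$ with $\theta\in(0,1)$.

*Notation*: $Z$ is standard normal, $\Psi(t)=P(|Z|>t)$, and $\psi(t)=\sqrt{2/\pi}\,e^{-t^2/2}$. The binary entropy in nats is $h_2$. Sub-vectors are padded with zeros when needed. The positive constants $c,C$ may change from line to line.

## 4. Main result

We charge each failure in a shell to a single set, the one with the smallest residual. Dropping an index from a set raises the residual according to its least-squares coefficient. Adding an index lowers the residual according to the correlation of the new column with the residual vector. Thus a set is best essentially when all its coefficients exceed all the competing correlations. The other typical sets come from exchanges near the boundary between these two samples.

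### 4.1. Error events

Let $E_S^C$ be the event that $S$ is not typical, and put
$$P_F=P\Big(\sum_{q\ge h}L_q\ge1\Big),\qquad U_q=\mathbb EL_q,\qquad U_F=\sum_{q\ge h}U_q .$$
As in [1, 2], the error probability $P_e$ is the probability that $E_S^C$ occurs or some set with $q\ge h$ is typical. Hence

$$\max\{P(E_S^C),P_F\}\le P_e\le P(E_S^C)+P_F\le P(E_S^C)+U_F=:U. \tag{3}$$

The method of [1, 2] bounds $U$ from above. Since $P(E_S^C)$ and $U_q$ are given by chi-square probabilities, the unknown quantity is $P_F$.

Define $(k_0,p_0,\mu_0)=(q,\,M-k-q,\,0)$ and $(k_1,p_1,\mu_1)=(k-q,\,q,\,a\sqrt m/s)$, and let

$$\Lambda_q=\prod_{\nu=0}^1\int_0^\infty P\big(|\mu_\nu+Z|>\sqrt\gamma\,t\big)^{k_\nu}\;p_\nu\psi(t)\big(1-\Psi(t)\big)^{p_\nu-1}dt, \tag{4}$$

$$\lambda_\nu=k_\nu\sqrt\gamma\,\psi(\mu_\nu),\qquad \lambda=\lambda_0+\lambda_1\asymp\sqrt{q\tau},\qquad t_*=\sqrt{\log(k^2/q)}. \tag{5}$$

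### 4.2. Results

*Theorem 1*- For every sequence $1\le q\le k$ satisfying (2),

$$P(L_q\ge1)=U_q\Lambda_q\,e^{\varepsilon_k},\qquad|\varepsilon_k|\le k^{o(1)}. \tag{6}$$

If $q\le k^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\varepsilon_k\to0$. If $q\asymp k$, then $|\varepsilon_k|\le(\log k)^C$. Moreover,

$$\Lambda_1\sim\frac{\Gamma(1+\gamma)}{\sqrt\gamma\,(\pi\log k)^{(1-\gamma)/2}\,(M-k)^{\gamma}}, \tag{7}$$

$$-\log\Lambda_q\sim\lambda t_*\quad\text{if } q/(\tau\log k)\to\infty. \tag{8}$$

*Theorem 2*- Assume (2), and condition on $L_q\ge1$.

(a) If $q=1$ and $\gamma\to\gamma_0$, then $L_1$ converges to the Sibuya law:

$$\mathbb E\big[w^{L_1}\mid L_1\ge1\big]\to1-(1-w)^{1-\gamma_0},\qquad0\le w\le1. \tag{9}$$

(b) If $q/(\tau\log k)\to\infty$, then

$$P\big(\log L_q>w\sqrt{\lambda/t_*}\;\big|\;L_q\ge1\big)\to\exp\Big(-\frac{3w^2}{2\pi^2}\Big),\qquad w>0. \tag{10}$$

*Corollary*- (a) For the zero-one metric, if (2) holds at $q=1$, then $P_F\sim\Lambda_1U_F$.

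(b) For the partial recovery metric, suppose that
$$\phi(\vartheta)=h_2(\vartheta)+(\alpha-1)h_2\Big(\frac{\vartheta}{\alpha-1}\Big)-\frac{\beta-1}2\log\vartheta$$
has a unique maximizer $\vartheta$ on $[\theta,1]$, and put
$$C_*=\frac1a\sqrt{\frac2{\pi\vartheta}}\Big(\vartheta+(1-\vartheta)e^{-(\beta-1)/(2\vartheta)}\Big).$$
Then, under (2),

$$P_F=U_F\exp\big\{-(C_*+o(1))\sqrt{\tau k\log k}\big\}. \tag{11}$$

With the tolerance optimized,

$$\inf_\delta P_e=\big(\inf_\delta U\big)\exp\big\{-(C_*+o(1))\sqrt k\,\log k\big\}. \tag{12}$$

For partial recovery at a fixed $\delta$, the term $P(E_S^C)$ dominates (3). Equation (12) shows that the loss appears in the total error once the decoder is tuned.

## 5. Proofs

Take $\sigma=1$. By passing to subsequences, we may assume one of two cases.

- *Case S* (small shells): $q\le k^{1-\epsilon}$ for a fixed $\epsilon\in(0,0.1]$. Put $\ell=\log k$.
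- *Case L* (large shells): $q=k^{1-o(1)}$. Put $\ell=(k/q)\log k$ and $\epsilon=0.1$.

In both cases, $\ell=k^{o(1)}$ and $\tau\le\ell^2$. The symbol $\tilde O$ hides a fixed power of $\ell$, and $\bar u=k^{\epsilon/100}$.

### 5.1. Proof of theorem 1

Fix $T$ in the shell. Write $D=S\setminus T$, $R=R_T$ and $K=(r-R)/(2\tau)$, and let $\mathbb P$ denote probability given $R<r$. The logarithmic derivative of the density of $R$ is $(m/2-1)/R-1/(2s^2)$. It is decreasing, and asymptotic to $(1-\gamma)/(2\tau)$ near $r$. Therefore

$$\mathbb P(K>w)\le e^{-cw},\qquad(1-\gamma)K\Rightarrow\mathrm{Exp}(1). \tag{13}$$

The expected number of sets below the lower end of the window is thus at most $e^{-ck}U_q$. Lemma 3 below gives $\Lambda_q\ge\exp(-k^{0.6})$, so this is negligible in both theorems. From now on, $L_q$ counts the sets with residual below $r$.

Let $\mathcal B$ be the event that $T$ has the smallest residual in its shell. Residuals are almost surely distinct, so symmetry gives

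$$P(L_q=l)=U_q\,\mathbb P(\mathcal B,\ L_q=l),\qquad l\ge1. \tag{14}$$

*Lemma 1*. Let $b$ be the least-squares coefficients of $y$ on $A_T$. Under $\mathbb P$, one can write $b=x_T+d$ with $d=sg/\chi$, and

$$\|y-A(b-z)\|^2=(\sqrt R+\xi^\top z)^2+\|Bz\|^2\quad\text{for all }z\in\mathbb R^M, \tag{15}$$

where
$$\xi=\zeta+(\sqrt R-sg_0)x_D/s^2,\qquad g_0=(x_D^\top\zeta+\zeta_0)/s.$$
Here $R$, $\chi^2\sim\chi^2_{m+1}$, and the standard normal $g\in\mathbb R^T$, $\zeta\in\mathbb R^{T^c}$, $\zeta_0\in\mathbb R$ are independent.

Given these variables, let $\mathbb P^0$ be the law of $N-1$ independent $N(0,\Sigma)$ rows, where
$$z^\top\Sigma z=\min_w\{\|z-w(x-b)\|^2+w^2\}.$$
Then $B$ has density proportional to $\det(B_T^\top B_T)$ with respect to $\mathbb P^0$. Its conditional probabilities are at most $(N/m)\sqrt{\mathbb P^0(\cdot)}$.

*Proof*. The vector $n'=Ax_D+n\sim N(0,s^2\mathrm I)$ is independent of $A_T$. Write $n'=A_Td+e$ with $e\perp A_T$. The matrix $A_{T^c}-n'x_D^\top/s^2$ is independent of $(A_T,n')$, and its rows are independent copies of $\zeta-g_0x_D/s$.

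Apply an orthogonal map, chosen uniformly among those that send $e$ to $\sqrt R$ times the last basis vector. Let $\xi^\top$ be the last row of the rotated $A$, and let $B$ be the other rows. This gives (15).

The matrix $G=B_T^\top B_T=A_T^\top A_T$ is Wishart with $N$ degrees of freedom. Given $G$, we have $d\sim N(0,s^2G^{-1})$, and $R$ is independent of $(G,d)$. Thus $d$ has density proportional to $(1+\|d\|^2/s^2)^{-(N+1)/2}$, which is that of $sg/\chi$.

By Bayes' rule, $G$ given $d$ is Wishart with $N+1$ degrees of freedom and scale $(\mathrm I+dd^\top/s^2)^{-1}$. This is the law with $N-1$ degrees of freedom, weighted by $\det G$. The columns $B_{T^c}$ equal $B_Td\,x_D^\top/s^2$ plus the independent part above. The unweighted row covariance is therefore $\mathrm I-vv^\top/(1+\|v\|^2)=\Sigma$, where $v=x_D-d=x-b$.

Under $\mathbb P^0$, $\det G$ is proportional to a product of independent chi-square variables with $m,\dots,N-1$ degrees of freedom. The normalized weight has second moment $\prod_{i=m}^{N-1}(i+2)/i\le(N/m)^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

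*Swaps.* Every other set in the shell is $T'=(T\setminus I)\cup J$, with $|I|=|J|=j$ and $\|x_I\|^2=\|x_J\|^2=:\Delta$. Minimizing (15) over the coordinates in $T\setminus I$ gives

$$R_{T'}=\min_{z_J}\big\{(\sqrt R+\xi_J^\top z_J)^2+z^\top W_{IJ}z\big\},\qquad z=(b_I,z_J). \tag{16}$$

Under $\mathbb P^0$, the Schur complement $W_{IJ}$ is Wishart with $m-1+j$ degrees of freedom. Its scale $\Sigma_{IJ}$ satisfies

$$z^\top\Sigma_{IJ}z=\min_w\big\{\|b_I+wd_I\|^2+\|z_J-wx_J\|^2+w^2(s^2-\Delta)\big\}, \tag{17}$$

and has eigenvalues in $[\,1-(\|d_I\|^2+\Delta)/s^2,\ 1\,]$. Define
$$Y_1=\max_{I,J:\ j\le2k^{1-\epsilon}}\sqrt{k/j}\;\big\|m^{-1}\Sigma_{IJ}^{-1/2}W_{IJ}\Sigma_{IJ}^{-1/2}-\mathrm I\big\|,\qquad Y=\max\{Y_1,|g_0|,|\chi-\sqrt m|\}.$$

*Scores.* The *inner* scores are $X_i=\chi|b_i|/\sqrt\tau$ for $i\in T$. The *outer* scores are $X_i=|\zeta_i|$ for $i\notin T$. Indices outside $S$ form class 0, and those in $S$ form class 1. Given $\chi$, the scores are independent. Class $\nu$ has $p_\nu$ outer scores, and $k_\nu$ inner scores distributed as $|\mu_\nu\chi/\sqrt m+Z|/\sqrt\gamma$. Let $t_\nu$ be its largest outer score.

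Class 0 is *active* in case S, and both classes are active in case L. A swap is *near* if it involves only active indices and $j\le2k^{1-\epsilon}$.

We discard the event that $t_\nu<1$ for an active class and, in case L, the event $\|\zeta_D\|^2>2q$. Their probability is at most $\exp(-k^{0.9})$, which is negligible under every conditioning below. Then

$$\mathbb P\big(\max\{Y_1,|g_0|\}>u\mid\chi,\ \text{active scores}\big)\le e^{-cu^2},\qquad\log k\le u\le\sqrt k. \tag{18}$$

Indeed, the singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_1}\pm(\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2/2}$ [14]. A swap of size $j$ therefore violates $Y_1\le u$ with $\mathbb P^0$-probability at most $2e^{-c\min(u^2j,k)}$. There are at most $M^{2j}$ such swaps, and lemma 1 applies. In case S, $g_0$ is a standard normal independent of the conditioning. In case L, apply Hoeffding's inequality to the signs of $\zeta_D$.

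Let $\mathcal G(u)$ be the event that $Y$, $K$, $\|g\|_\infty$ and $\|\zeta\|_\infty$ are at most $u$. In case L, we also require that $\min_{z_J}z^\top W_{IJ}z>r$ for every swap that is not near.

*Lemma 2*. Let $\ell^2\le u\le\bar u$. On $\mathcal G(u)$, only near swaps can have $R_{T'}<r$. Uniformly over near swaps,

$$\frac{R_{T'}-R}{2\tau}=(1+o(1))\mathcal H+O\Big(\frac{u^5j^{3/2}}{\sqrt k}\Big),\qquad\mathcal H=\frac12\sum_{i\in I}X_i^2-\frac12\sum_{i\in J}X_i^2. \tag{19}$$

*Proof*. For active indices, $|\xi_i-\zeta_i|=O(u^2/\sqrt k)$. For a near swap, $\|d_I\|^2/s^2$, $\Delta/s^2$ and $\|\xi_J\|^2/m$ are all $O(u^2j/k)$. So the quadratic part of (16) is $m\|z\|^2(1+O(u^2\sqrt{j/k}))$.

After minimization, $R_{T'}-R$ equals $m\|b_I\|^2-(R/m)\|\xi_J\|^2$, with this relative error in each term. Also $\chi^2/m$ and $R/r$ are $1+O(u/\sqrt k)$. The left side of (19) thus differs from $\mathcal H$ by at most
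$$u^3\sqrt{j/k}\sum_{I\cup J}(1+X_i^2)\le u^3\sqrt{j/k}\,(2\mathcal H+4u^2j),$$
which proves (19).

In case L, the first assertion is part of $\mathcal G(u)$. In case S, every swap has $j\le2q$, so we must exclude $\Delta\ge a^2$. The quantities $Y_1\sqrt{j/k}$, $\|d\|_\infty$ and $\|\xi_J-\sqrt Rx_J/s^2\|/\sqrt m$ are now at most $k^{-c}$.

Suppose $R_{T'}<r$. At the minimizer, (17) is at most $2\tau$. Hence $w^2\le2\tau$, and the first term of (17) is at least $(1-k^{-c})\Delta$. It follows that $\Delta$ and $\|z_J\|$ are $O(\tau)$.

Put $f=x_J^\top z_J/s^2$. By Cauchy–Schwarz, the last two terms of (17) sum to at least $f^2s^2(s^2-\Delta)/\Delta$. Since $s^2\ge\tau$,
$$\frac{R_{T'}}m+o(1)\ge\tau(1+f)^2+\tau f^2\,\frac{s^2-\Delta}{\Delta}+\Delta\ge\tau+(1-\gamma)\Delta .$$
By (2), this contradicts $R_{T'}<r$. ∎

For $|\eta|\le1/2$, put $t_\nu^\eta=t_\nu-\eta(1+t_\nu)$. Let $\mathcal S(\eta)$ be the event that, in each active class, all inner scores are at least $t_\nu^\eta$.

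*Lemma 3*. We have $-\log\Lambda_q=\tilde O(\sqrt q)$ and

$$\log\mathbb P(\mathcal S(\eta)\mid\chi)=\log\Lambda_q+\tilde O\big(|\eta|\sqrt q+|\chi-\sqrt m|\sqrt{q/k}\big)+o(1). \tag{20}$$

Let $\ell^2\le u\le\bar u$ and $i_0\ge1$. Condition on $\mathcal S(\eta)$ and on a value of $\chi$ with $|\chi-\sqrt m|\le u$. With probability at least $1-e^{-cu}-\ell^{-i_0}$, the event $\mathcal G(u)$ holds and the increasingly ordered inner scores of each active class satisfy

$$X_{(i)}\ge t_\nu^\eta+\frac{i}{\ell^4\sqrt k}\qquad\text{for all }i\ge i_0. \tag{21}$$

*Proof*. Put
$$H_\nu(t)=-k_\nu\log P\big(|\mu_\nu\chi/\sqrt m+Z|>\sqrt\gamma\,t\big).$$
Given $\chi$ and the outer scores, $\mathcal S(\eta)$ has probability $\prod\exp(-H_\nu(t_\nu^\eta))$ over the active classes. This decreases in $t_\nu$, so the conditioning makes $t_\nu$ stochastically smaller. In particular, $t_\nu>\log k$ contributes a vanishing fraction of the probability.

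For $t\le2\log k$, the Gaussian hazard bound gives $H_0'\le q\sqrt\gamma(1+t)=\tilde O(\sqrt q)$. In case L, we also have
$$H_1'\le k\sqrt\gamma=\tilde O(\sqrt q),\qquad|\partial H_1/\partial\chi|\le Ck\sqrt\gamma\,t/s=\tilde O(1).$$
In case S, the second factor of (4) tends to 1, because $\mu_1\ge ck^{\epsilon/2}$. This proves the first two assertions.

Under the conditioning, stochastic domination gives $\|\zeta\|_\infty\le u/4$ except with probability $e^{-cu^2}$. Given the outer scores, the $g_i$ are independent truncated normals. In class 0, the truncation removes a symmetric interval inside $[-u/2,u/2]$. In case L, it removes mass $o(1)$ in both classes. Hence $\|g\|_\infty\le u$ except with probability $e^{-cu^2}$. The bounds on $K$ and $Y$ follow from (13) and (18).

The density of an inner score, multiplied by $k_\nu$, is at most $\ell^2\sqrt k$. So (21) fails at $i$ with probability at most $(i/\ell^2)^i/i!\le(e/\ell^2)^i$, and we sum over $i\ge i_0$.

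It remains to treat $j>2k^{0.9}$ in case L. The $g_i$ have densities at most 1. By the binomial tail bound, except with probability $\exp(-k^{0.8})$, every interval of length $k^{-0.2}$ contains $O(k^{0.85})$ of them. Now $b_i+wd_i=x_i+(1+w)sg_i/\chi$, and $x_i$ takes only three values.

- If $|1+w|\ge k^{-0.1}$, all but $O(k^{0.85})$ of these numbers have modulus at least $k^{-0.3-o(1)}$. The first term of (17) is then at least $k^{0.29}$.
- If $|1+w|<k^{-0.1}$, the first term is at least $\Delta/4$ and the third is at least $(s^2-\Delta)/4$.

Thus $\sigma_{IJ}^2:=\min_{z_J}z^\top\Sigma_{IJ}z\ge k^{0.29}$. Under $\mathbb P^0$, the variable $\min_{z_J}z^\top W_{IJ}z$ has law $\sigma_{IJ}^2\chi^2_{m-1}$, so it is at most $r$ with probability at most $k^{-ck}$. Lemma 1 and a union bound over $2^M$ sets finish the proof. ∎

*Lower bound on $\mathbb P(\mathcal B)$.* Define the *level* of an index in class $\nu$ by
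$$e_i=\tfrac12(X_i^2-t_\nu^2)\ \text{ if it is inner},\qquad e_i=\tfrac12(t_\nu^2-X_i^2)\ \text{ if it is outer}.$$
A swap removes and adds equally many indices in each class, so $\mathcal H=\sum_{I\cup J}e_i$. Outer levels are non-negative, and inner levels satisfy $e_i\ge t_\nu(X_i-t_\nu)$.

Apply lemma 3 with $u=\ell^2$, $i_0=1$ and $\eta=-\ell^{26}/\sqrt k$. With conditional probability $1-o(1)$, every near swap has
$$\mathcal H\ge\frac{j\ell^{26}}{\sqrt k}+\frac{j^2}{4\ell^4\sqrt k}\ge\frac{\ell^{11}j^{3/2}}{\sqrt k}.$$
This dominates the error in (19), so $\mathcal B$ holds. By (20),
$$\log\mathbb P(\mathcal B)\ge\log\Lambda_q-\tilde O(\sqrt{q/k})-o(1).$$

*Upper bound on $\mathbb P(\mathcal B)$.* Let $\mathcal A$ be the event that $Y^2$, $K$ and all active $\xi_i^2$ are at most $\ell^C\sqrt k$. For large $C$, we have $\mathbb P(\mathcal A^c)\le\Lambda_qe^{-\sqrt k}$.

Take an inner index $i$ and an outer index $i'$ in one active class, and put $m'=m(1+Y/\sqrt k)$. Since $W_{IJ}\preceq m'\mathrm I$ for this swap, (16) shows that on $\mathcal B$,
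$$m'b_i^2\ge\frac{R\,\xi_{i'}^2}{m'+\xi_{i'}^2}.$$
On $\mathcal A\cap\mathcal B$, this gives $X_i\ge X_{i'}-\tilde O((1+Y)/\sqrt k)(1+X_{i'})$. Therefore, for $u\ge\ell^2$,
$$\mathcal A\cap\mathcal B\cap\{Y\le2u\}\subset\mathcal S(\eta_u),\qquad\eta_u=\ell^{C'}u/\sqrt k .$$
On $\mathcal A$, only $u\le k^{1/4+o(1)}$ is relevant. By (18), (20) and the Gaussian tail of $\chi-\sqrt m$,
$$\mathbb P(\mathcal A\cap\mathcal B,\ u<Y\le2u)\le\Lambda_q\exp\{\tilde O(u)-cu^2\}.$$

Sum over dyadic $u\ge u_0=\ell^{C''}$. For large $C''$, the sum is at most $\Lambda_qe^{-u_0}$, which is $o(\mathbb P(\mathcal B))$ by the lower bound. Put $\mathcal S^+=\mathcal S(\eta_{u_0})\cap\{|\chi-\sqrt m|\le u_0\}$. Using (20) again, we obtain

$$\mathbb P(\mathcal S^+\mid\mathcal B)\to1,\qquad\mathbb P(\mathcal B),\ \mathbb P(\mathcal S^+)=\Lambda_q\exp\{\tilde O(\sqrt{q/k})+o(1)\}. \tag{22}$$

Together with (14), this proves (6) and the bounds on $\varepsilon_k$.

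*Evaluation of $\Lambda_q$.* For $q=1$, let $X$ be the inner score of class 0, and put $V=p_0\Psi(X)$. Since $\Psi(t)\sim\psi(t)/t$, for each $w>0$,

$$P(V\le w)\sim\gamma^{-1/2}(\pi\log k)^{(\gamma-1)/2}(w/p_0)^\gamma. \tag{23}$$

A constant multiple of the right side is an upper bound for all $w\le\sqrt{p_0}$. We have $\Lambda_1\sim\mathbb E(1-V/p_0)^{p_0}$, to which $V>\sqrt{p_0}$ contributes at most $e^{-\sqrt{p_0}}$. Integration by parts and dominated convergence give (7).

Now let $q/(\tau\log k)\to\infty$. Put $\bar t=2\sqrt{\log k}$ in case S and $\bar t=\bar u$ in case L. For active classes, $(1+\mu_\nu)\sqrt\gamma\,\bar t\to0$. Hence

$$H_\nu'(t)=(1+o(1))\lambda_\nu\qquad\text{for }0<t\le2\bar t,\quad|\chi-\sqrt m|\le u_0. \tag{24}$$

For every $t$, and with $\chi=\sqrt m$, the $\nu$-th factor of (4) lies between
$$e^{-H_\nu(t)}(1-\Psi(t))^{p_\nu}\quad\text{and}\quad e^{-H_\nu(t)}+(1-\Psi(t))^{p_\nu}.$$
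Active classes have $p_\nu=k^{1+o(1)}$. For small fixed $\varepsilon>0$, the quantity $p_\nu\Psi(t)$ is therefore at most $k^{-c}\lambda$ at $t=(1+\varepsilon)t_*$, and at least $k^c\lambda$ at $t=(1-\varepsilon)t_*$. So the factor is $\exp\{-\lambda_\nu t_*+o(\lambda t_*)\}$. In case S, $\lambda_1=o(\lambda)$. This proves (8). ∎

### 5.2. Proof of theorem 2

By (14), we need the law of $L_q$ under $\mathbb P(\cdot\mid\mathcal B)$. In case S, (20) and (22) show that conditioning on $\mathcal B$, on $\mathcal S^+$ or on $\mathcal S(0)$ gives laws at total variation distance $o(1)$.

*Part (a).* Condition on $\mathcal S(0)$. By (23), $V$ converges to a gamma variable of shape $\gamma_0$. The outer points $V_i=p_0\Psi(X_i)$ of class 0 converge to a unit-rate Poisson process on $(V,\infty)$. The swap that adds $i$ has $\mathcal H=\log(V_i/V)+o(1)$ when $V_i$ is bounded, and $\mathcal H$ increases with $V_i$.

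The variable $K$ is independent of the scores and satisfies (13). By lemmas 2 and 3, $L_1-1$ converges to a Poisson variable with random mean $V(e^K-1)$. In the limit, $e^{-K}$ has density $(1-\gamma_0)v^{-\gamma_0}$ on $(0,1)$. Averaging over $V$ and then over $K$,
$$\mathbb E\,w^{L_1-1}\to\int_0^1(1-\gamma_0)(1-w+wv)^{-\gamma_0}\,dv=\frac{1-(1-w)^{1-\gamma_0}}{w}.$$
This proves (9).

*Part (b).* Put $\rho=\lambda/t_*$, which tends to infinity. Call an event *rare* if its probability given $\mathcal S^+$ is $o(1)$ in case S, or at most $\exp(-k^c)$ in case L. By (22), rare events have vanishing probability given $\mathcal B$. In steps 1–3, we condition on $\mathcal S^+$ and $\chi$, and fix a small $\varepsilon>0$.

*Step 1: the position of $t_\nu$.* The event $t_\nu>\bar t$ is rare, by stochastic domination. By (24), on $[1,\bar t]$ the density of $t_\nu$ has logarithmic derivative
$$\frac{(p_\nu-1)\psi(t)}{1-\Psi(t)}-\lambda_\nu+o(\lambda).$$
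This is at least $\varepsilon\lambda/2$ where $p_\nu\psi(t)\ge\lambda_\nu+\varepsilon\lambda$. It is at most $-\varepsilon\lambda/2$ where $p_\nu\psi(t)\le\lambda_\nu-\varepsilon\lambda$. We use the second region only if $\lambda_\nu\ge2\varepsilon\lambda$.

The endpoints of these regions are asymptotic to $t_*$. A displacement of $\varepsilon/t_*$ from an endpoint changes $\psi$ by a factor $1+O(\varepsilon)$. The probability of lying deeper than this in the region is at most $e^{-\varepsilon^2\rho/2}$. So, outside a rare event,
$$p_\nu\psi(t_\nu)=\lambda_\nu+O(\varepsilon\lambda).$$
In particular, $t_\nu\ge(1-o(1))t_*$, and $t_\nu\sim t_*$ unless $\lambda_\nu=O(\varepsilon\lambda)$.

*Step 2: counting by levels.* Given such $t_\nu$ and the indices attaining them, the remaining levels are independent. By step 1 and (24), the inner levels and the outer levels of class $\nu$ each have intensity $\lambda_\nu/t_*+O(\varepsilon\rho)$ on $(0,\rho^{-1/4}]$. For larger $w$, the expected number of levels below $w$ is at most $C\rho e^{2w}$. Non-positive levels have size $o(\rho^{-1/2})$ and expected number $o(\sqrt\rho)$.

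For fixed $\kappa>0$, let $\mathcal N(\kappa)$ count the swaps of active indices with $\mathcal H\le\kappa$, including the empty swap. With $\omega=\pi\sqrt{\rho/(6\kappa)}$,
$$\log\mathcal N(\kappa)\le\omega\kappa+\sum_i\log\big(1+\exp(-\omega e_i)\big).$$
The terms of the sum are independent and lie in $[0,1]$. Their total mean is
$$(1+O(\varepsilon))\,2\rho\int_0^\infty\log(1+e^{-\omega w})\,dw=(1+O(\varepsilon))\frac{\pi^2\rho}{6\omega}.$$
Chernoff's inequality gives $\log\mathcal N(\kappa)\le(1+O(\varepsilon))\pi\sqrt{2\rho\kappa/3}$, except with probability $e^{-c\sqrt\rho}$.

For the reverse bound, cut $(0,1/(\varepsilon'\omega)]$ into bins of width $\varepsilon'/\omega$. Outside a rare event, all bin counts are within $\varepsilon\sqrt\rho$ of their means. In each class and each bin at position $w$, choose equally many inner and outer indices. Take this number to be the fraction $f(w)=1/(1+e^{\omega w})$ of the smaller of the two counts, rounded down.

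Every such choice is a swap within the shell. Let $\varepsilon$ and then $\varepsilon'$ tend to zero. By Stirling's formula and Riemann sums, up to arbitrarily small relative errors, each choice has
$$\mathcal H=2\rho\int_0^\infty wf(w)\,dw=\kappa,$$
and the logarithm of the number of choices is
$$2\rho\int_0^\infty h_2(f(w))\,dw=\frac{\pi^2\rho}{3\omega}=\pi\sqrt{2\rho\kappa/3}.$$
Apply this with a slightly smaller $\kappa$. We conclude that, for all fixed $\kappa,\varepsilon>0$, outside a rare event,

$$\Big|\rho^{-1/2}\log\mathcal N(\kappa)-\pi\sqrt{2\kappa/3}\Big|\le\varepsilon. \tag{25}$$

*Step 3: from levels to residuals.* Use lemma 3 with $u=\bar u$ and $i_0=\lceil k^{0.1}\rceil$. Its failure is rare. If $j>k^{0.3}$, then (21) gives $\mathcal H\ge j^2k^{-1/2-o(1)}$, which diverges and dominates the error in (19). If $j\le k^{0.3}$, the last term of (19) is $o(1)$. Hence, for $K$ in any fixed compact subset of $(\varepsilon,\infty)$,

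$$\mathcal N(K-\varepsilon)\le L_q\le\mathcal N(K+\varepsilon). \tag{26}$$

*Step 4: the law of $K$.* We show that conditioning on $\mathcal B$ changes this law by $o(1)$ in total variation. In case S, this holds because $K$ is independent of $\mathcal S(0)$.

In case L, let $\mathcal B'$ be the part of $\mathcal B\cap\mathcal G(\bar u)$ on which
$$\big|\|\xi\|^2-(M-k)\big|\le k^{0.76},\qquad|\sqrt R-x_D^\top\xi|\le k^{0.26}.$$
These two bounds fail with $\mathbb P$-probability at most $\exp(-k^{0.51})$, so $\mathbb P(\mathcal B')\sim\mathbb P(\mathcal B)$. Fix $R'\in[r-2\tau\bar u,r)$, and put $\varsigma=1-k^{-0.8}$.

We claim that replacing $(R,\xi)$ by $(R',\varsigma\xi)$, with $d$ and $B$ unchanged, maps $\mathcal B'$ into $\mathcal B$. Otherwise, some $z$ in (16) satisfies
$$z^\top W_{IJ}z<2\varsigma\sqrt{R'}f-\varsigma^2f^2\le r,\qquad f=-\xi_J^\top z_J>0 .$$
The swap is then near and $\|z_J\|^2\le2\tau$, so $f=o(\sqrt k)$. It follows that $(1-\varsigma^2)f\le2(\sqrt R-\varsigma\sqrt{R'})$. Thus $z^\top W_{IJ}z<2\sqrt Rf-f^2$, which contradicts $\mathcal B$.

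The pair $(d,B)$ is independent of $(R,\xi)$. Up to a constant free of $R$, the density of $\xi$ given $R$ is
$$p_R(\xi)=\exp\Big\{-\tfrac12\|\xi\|^2-\tfrac12(\sqrt R-x_D^\top\xi)^2+\frac{R}{2s^2}\Big\}.$$
On $\mathcal B'$, the logarithm of $\varsigma^{M-k}p_{R'}(\varsigma\xi)/p_R(\xi)$ is $O(k^{-0.04+o(1)})$. A change of variables, followed by averaging over $R$, gives
$$\mathbb P(\mathcal B\mid R=R')\ge(1-o(1))\,\mathbb P(\mathcal B)$$
uniformly in $R'$. By (13), the range of $R'$ has probability $1-o(1)$. Bayes' rule now gives the total variation claim.

Since $\gamma\to0$, it follows that $K\Rightarrow\mathrm{Exp}(1)$ given $\mathcal B$. Apply (25) on a finite grid, and use (26) and the monotonicity of $\mathcal N$. Then $\rho^{-1/2}\log L_q-\pi\sqrt{2K/3}\to0$ in probability, which proves (10). ∎

### 5.3. Proof of the corollary

The chi-square density and Stirling's formula give

$$\log U_q=\log N(q)-\frac m2(\gamma-1-\log\gamma)+O(\log k). \tag{27}$$

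(a) By (2) and (27), $U_q/U_1\le k^C\min\{M^{2q},2^M\}\,q^{-cm}$ for $q\ge2$. Hence $\sum_{q\ge2}U_q\le e^{-ck}U_1$, and theorem 1 applies.

(b) For $q\ge\theta k$, equation (27) becomes
$$\log U_q=k\phi(q/k)+\frac m2\log\frac{e\tau}{ka^2}+o(k).$$
The quantities $U_F$ and $P_F$ are within a factor $k$ of $\max_{q\ge h}U_q$ and $\max_{q\ge h}P(L_q\ge1)$, respectively. By theorem 1, both maxima occur at $q\sim\vartheta k$. There $\lambda t_*\sim C_*\sqrt{\tau k\log k}$, which proves (11).

As $\tau$ grows, $P(E_S^C)$ decreases, while $U_F$ and $P_F$ increase. By (3), each infimum in (12) is within a factor 2 of the value of $P(E_S^C)$ at the corresponding crossing point. For $2\le\tau\le\log^2k$,
$$\log P(E_S^C)=-\frac m2(\tau-1-\log\tau)+O(\log k),\qquad\log U_F=\frac m2\log\tau+F_k+O(\log^2k),$$
where $F_k=-\frac m2\log k+O(k)$ does not depend on $\tau$. The crossing with $U_F$ is therefore at $\tau=\log k+O(1)$. By (11), the crossing with $P_F$ is larger by $(2C_*+o(1))\sqrt k\log k/m$. Substituting in $\log P(E_S^C)$ gives (12). ∎

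## 6. Numerical example

The following values come from the limiting formulas; no simulation was run.

Take $x_{\min}=\sigma$, $M=3k$, $N=2k$ and $\delta=\sigma^2/4$, with the zero-one metric. Then $\tau=3/2$ and $\gamma=3/4$. The probability $P(E_S^C)$ decays roughly like $e^{-0.047k}$, and $P_F$ like $e^{-0.019k}$, so $P_e\sim\Lambda_1U$.

At $k=1000$, formula (7) puts $U/P_e$ at about 400, although every chi-square probability in $U$ is exact. Under the limit law (9), a failure involves a single wrong support with probability $1/4$, and more than 100 wrong supports with probability about $0.26$.

## 7. Conclusion

Wrong supports were shown to become jointly typical in clusters, and the limit laws of the cluster size were found for exact and partial recovery. The same analysis gave matching upper and lower bounds on the probability that a shell contains a typical set. The union bound on the wrong supports loses a power of $k$ for exact recovery and a stretched exponential for partial recovery. The results are asymptotic, and assume a Gaussian matrix and equal signal magnitudes. Unequal magnitudes and other ensembles remain open.

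## References

[1] Shaeiri, Z., Karami, M.-R. & Aghagolzadeh, A. (2020). A sharp sufficient condition for sparsity pattern recovery, Journal of AI and Data Mining, vol. 8, no. 1, pp. 13-23.

[2] Akçakaya, M. & Tarokh, V. (2010). Shannon-theoretic limits on noisy compressive sampling, IEEE Trans. Inf. Theory, vol. 56, no. 1, pp. 492-504.

[3] Scarlett, J., Evans, J. S. & Dey, S. (2013). Compressed sensing with prior information: Information-theoretic limits and practical decoders, IEEE Trans. Signal Process., vol. 61, no. 2, pp. 427-439.

[4] Park, S., Yu, N. Y. & Lee, H.-N. (2016). An information theoretic study for noisy compressed sensing with joint sparsity model-2, arXiv:1604.00742.

[5] Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting, IEEE Trans. Inf. Theory, vol. 55, no. 12, pp. 5728-5741.

[6] Rahnama Rad, K. (2011). Nearly sharp sufficient conditions on exact sparsity pattern recovery, IEEE Trans. Inf. Theory, vol. 57, no. 7, pp. 4672-4679.

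[7] Scarlett, J. & Cevher, V. (2017). Limits on support recovery with probabilistic models: An information-theoretic framework, IEEE Trans. Inf. Theory, vol. 63, no. 1, pp. 593-620.

[8] Fan, J., Shao, Q.-M. & Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications, Ann. Statist., vol. 46, no. 3, pp. 989-1017.

[9] Aldous, D. (1989). Probability Approximations via the Poisson Clumping Heuristic, Springer.

[10] Siegmund, D. & Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics, Bernoulli, vol. 6, no. 2, pp. 191-213.

[11] Sibuya, M. (1979). Generalized hypergeometric, digamma and trigamma distributions, Ann. Inst. Statist. Math., vol. 31, pp. 373-390.

[12] Bethe, H. A. (1936). An attempt to calculate the number of energy levels of a heavy nucleus, Phys. Rev., vol. 50, pp. 332-341.

[13] Hardy, G. H. & Ramanujan, S. (1918). Asymptotic formulae in combinatory analysis, Proc. London Math. Soc. (2), vol. 17, pp. 75-115.

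[14] Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces, Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317-366, Theorem II.13.
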